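# On the sample size needed to separate weak dependence from a fluctuating probability in trade/no trade sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Serial correlation in the trade/no trade sequence of an illiquid asset may reflect true dependence, or only a trade probability that fluctuates around its trend. We determine how many observations are needed to tell the two apart. Under the null hypothesis the observations are independent, and their probabilities depart from the trend in an arbitrary way by at most $\delta$ standard deviations. The alternative is a binary linear autoregression with coefficients $\rho r_h$, where $(r_h)$ is any fixed non-zero summable profile and $\rho$ is small. The trend is known and bounded away from 0 and 1. For $\delta=\lambda\sqrt\rho$ with $\lambda$ fixed, the required sample size has exact order $\rho^{-2k}$ when $\lambda_{k-1}<\lambda<\lambda_k$, where $\lambda_k$ is the threshold of a moment problem of order $2k$. One test attains all these orders without knowing the alternative. When $\lambda>\sup_k\lambda_k$, no sample size suffices. For first-order Markov chains we prove $2\cos\frac{\pi}{2k+2}\le\lambda_k\le2\cos\frac{\pi}{2k+80}$, so that infinitely many regimes occur. The orders are asymptotically unchanged for an unknown piecewise Lipschitz trend, provided that the fluctuations average out.

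*JEL Classification:* C12; C22; C58.

## 1 Introduction

Whether events cluster because one triggers the next, or because their probability varies, is a question that goes back at least to Feller (1943). In econometrics it is the problem of true versus spurious state dependence (Heckman (1981)). A related confusion between non-stationarity and long memory is described by Mikosch and Stărică (2004).

Raïssi (2022) raises the question for the sequence $(a_t)$ that records whether the price of an illiquid stock changes on day $t$. He shows that a piecewise Lipschitz trend in $P(a_t=1)$ produces spurious long-run dependence, and he corrects the autocorrelation plots by kernel smoothing. For stocks of the Santiago exchange, only a short-run dependence survives the correction.

The same objection applies to the dependence that survives. Calendar effects, announcements and general market activity can move the trade probability from one day to the next, and a smoother does not remove such movements. We therefore ask how large the fluctuations around the trend must be to explain a given dependence, and how many observations are needed to rule them out when they are smaller.

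Fluctuations of size $\delta$ create autocorrelations of order at most $\delta^2$. For autocorrelations of order $\rho$, the relevant quantity is thus $\lambda=\delta/\sqrt\rho$. One might expect a single threshold in $\lambda$, with the usual sample size $\rho^{-2}$ below it and no identification above it. We prove that, for weak linear dependence with any summable lag profile, the answer is given by a sequence of thresholds $\lambda_1\le\lambda_2\le\cdots$. Strictly between $\lambda_{k-1}$ and $\lambda_k$, the required sample size has order $\rho^{-2k}$. Autocorrelations reveal the dependence only up to $\lambda_1$, whereas identification is lost only at $\lambda_\infty=\sup_k\lambda_k$. For Markov chains, infinitely many thresholds are distinct. For persistent profiles, $\lambda_\infty/\lambda_1$ can be arbitrarily large.

Several lines of work are related to ours. Tecuapetla-Gómez and Munk (2017) and Liu et al. (2025) study autocovariances under mean shifts. They use quadratic statistics and a piecewise regular mean. Bounding an unobserved disturbance, and asking which conclusions resist it, is the idea of sensitivity analysis, and $\lambda_\infty$ is an analogue of the design sensitivity of Rosenbaum (2004).

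The closest result comes from rate distortion theory. In our notation, Gray (1970) shows that the symmetric two-state chain with autocorrelation $\rho$ is a mixture of null laws, for every sample size, exactly when $\delta\ge2\sqrt\rho/(1+\rho)$. This gives the identification threshold for that chain, but not the sample size below it.

The duality between moment matching and polynomial statistics is classical for independent observations; see Lepski, Nemirovski and Spokoiny (1999), Ingster (2001) and Kania et al. (2025). Here the moment problem concerns a whole process. It is akin to the realizability problem of Ambartzumian and Sukiasian (1991) and Kuna, Lebowitz and Speer (2007), from whom we borrow the construction of processes through non-vanishing partition functions. The main difficulty is that a solution of the moment problem may be strongly dependent, so that matching moments does not by itself bound the power of tests.

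Section 2 gives the framework and the main theorem, first for a known trend and then for an unknown one. Section 3 locates the thresholds for short-run and for persistent dependence. Section 4 concludes. The proofs follow the references.

## 2 The framework and the optimal test

We observe $a_1,\dots,a_n\in\{0,1\}$, and $\mathcal F_t$ denotes the information up to day $t$.

**Assumption 1 (Trend).** The numbers $g_1,\dots,g_n$ lie in $[\underline g,1-\underline g]$, for a given $\underline g\in(0,1/2]$.

Put
$$\sigma_t=\sqrt{g_t(1-g_t)},\qquad x_t=(a_t-g_t)/\sigma_t,\qquad B=\underline g^{-1/2},$$
so that $|x_t|\le B$. For $0<\delta\le1/B$, the null hypothesis is
$$H_0(\delta):\ \text{the } a_t \text{ are independent, and } P(a_t=1)=g_t+\sigma_t\varepsilon_t \text{ with } |\varepsilon_t|\le\delta .$$
No regularity is imposed on $(\varepsilon_t)$. A test has level $\alpha$ if its rejection probability is at most $\alpha$ for every such sequence. It then also has level $\alpha$ under any mixture of null laws, that is, when $(\varepsilon_t)$ is an exogenous random process bounded by $\delta$.

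**Assumption 2 (Dependence profile).** The real sequence $r=(r_h)_{h\ge1}$ satisfies $0<\|r\|:=\sum_h|r_h|<\infty$.

For $0<\rho<(B^2\|r\|)^{-1}$, the alternative is the law $P_\rho$ defined by
$$H_1(\rho):\ E(x_t\mid\mathcal F_{t-1})=\rho\sum_{s<t}r_{t-s}x_s .$$
Under $P_\rho$ we have $P(a_t=1)=g_t$, and the autocorrelation at lag $h$ is $\rho r_h+O(\rho^2)$. We write $P_0$ for the independent law with probabilities $g_t$.

### 2.1 The known trend case

For a finite set $S$ of integers, let $y_S=\prod_{t\in S}y_t$ and
$$M_r(S)=\sum_{\pi}\ \prod_{\{s,t\}\in\pi}r_{|t-s|},$$
where $\pi$ ranges over the partitions of $S$ into pairs. Thus $M_r(\emptyset)=1$, and $M_r(S)=0$ if $|S|$ is odd. Write $[m]=\{1,\dots,m\}$.

For $k\ge1$, let $\lambda_k=\lambda_k(r)$ be the infimum of the $\lambda$ such that, for every $m$, some random vector $Y\in[-\lambda,\lambda]^m$ satisfies
$$E(Y_S)=M_r(S)\quad\text{for all } S\subset[m] \text{ with } |S|\le2k. \tag{1}$$
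Set $\lambda_0=0$ and $\lambda_\infty=\sup_k\lambda_k$. Only products over distinct days are prescribed in (1). This reflects the binary nature of the data: the law of a mixture depends on $(\varepsilon_t)$ only through the moments $E(\varepsilon_S)$.

**Proposition 2.1.** *Under Assumption 2, $0<\lambda_1\le\lambda_2\le\dots\le\lambda_\infty\le\sqrt{8\|r\|}$.*

We now build the test. If a multilinear polynomial $f$ is non-negative on $[-1,1]^m$, then under $H_0(\delta)$
$$Ef(x_{t+1}/\delta,\dots,x_{t+m}/\delta)=f(\varepsilon_{t+1}/\delta,\dots,\varepsilon_{t+m}/\delta)\ge0. \tag{2}$$
For instance, $f=1-y_1y_2-y_2y_3+y_1y_3$ shows that twice the first autocorrelation, minus the second, cannot exceed $\delta^2$.

Fix a list $f_1,f_2,\dots$ of all such polynomials whose coefficients are rational, with absolute values summing to one. Let $f_i$ have $m_i$ variables and degree $d_i$. For $m_i\le n$, put $J_i=\lfloor n/m_i\rfloor$ and
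$$T_i=\frac1{J_i}\sum_{j=0}^{J_i-1}f_i\left(\frac{x_{jm_i+1}}\delta,\dots,\frac{x_{jm_i+m_i}}\delta\right).$$
For $\alpha\in(0,1)$, the test $\Psi$ rejects $H_0(\delta)$ if, for some $i$,
$$T_i<-(B/\delta)^{d_i}\sqrt{2\log(2^i/\alpha)/J_i}. \tag{3}$$
Since $|T_i|\le(B/\delta)^{d_i}$, only finitely many $i$ need to be examined. The test uses neither $r$ nor $\rho$.

**Theorem 2.2.** *Suppose that Assumptions 1 and 2 hold. The test $\Psi$ has level $\alpha$ for every $n$. Fix $\lambda>0$ and an integer $k\ge0$, and let $\delta=\lambda\sqrt\rho$. There are positive constants $C$ and $\rho_0$, depending only on $r,\underline g,\lambda,k,\alpha$, such that the following holds for all $\rho\le\rho_0$ and all $n$.*

*(i) If $\lambda<\lambda_k$ and $n\rho^{2k}\ge C$, the power of $\Psi$ against $P_\rho$ is at least $1-\exp(-n\rho^{2k}/C)$.*

*(ii) If $\lambda>\lambda_k$, there is a mixture $Q$ of laws in $H_0(\delta)$ under which any $2k+1$ observations have the same joint law as under $P_\rho$, and*
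$$\|P_\rho-Q\|_{TV}\le C\sqrt n\,\rho^{k+1}.$$
*Hence every test of level $\alpha$ has power at most $\alpha+C\sqrt n\,\rho^{k+1}$.*

*(iii) If $\lambda>\lambda_\infty$, then $P_\rho$ is itself a mixture of laws in $H_0(\delta)$. Hence every test of level $\alpha$ has power at most $\alpha$.*

Suppose that $\lambda_{k-1}<\lambda<\lambda_k$, and prescribe a power in $(\alpha,1)$. By (i), a large multiple of $\rho^{-2k}$ observations is enough. By (ii), applied with $k-1$, a small multiple is not enough for any test. The required sample size therefore satisfies
$$n^*\asymp\rho^{-2k}\qquad\text{as }\rho\to0. \tag{4}$$
Away from the thresholds the exponent is an even integer, and it does not depend on the trend.

Part (ii) also shows the limits of autocorrelation plots. As soon as $\lambda>\lambda_1$, a fluctuating probability reproduces the autocorrelations of $P_\rho$ exactly, at all lags. The dependence nevertheless remains detectable for every $\lambda<\lambda_\infty$.

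### 2.2 The unknown trend case

We now take a trend of the type considered by Raïssi (2022).

**Assumption 3 (Piecewise Lipschitz trend).** We have $g_t=g(t/n)$. The interval $(0,1]$ is a union of at most $b+1$ intervals, on each of which $g$ is Lipschitz with constant at most $\Lambda$. The bounds $b$ and $\Lambda$ are fixed, and $b$ is known.

When $g$ is unknown, a constant shift can be attributed either to the trend or to the fluctuations. To separate them, we require the fluctuations to average out. Let $\widetilde H_0(\delta)$ state that $H_0(\delta)$ holds for some $g$ satisfying Assumptions 1 and 3, with
$$\max_{j\le n}\Big|\sum_{t\le j}\sigma_t\varepsilon_t\Big|\le\delta n^{3/5}. \tag{5}$$

Let $N=\lceil n^{2/3}\rceil$, and cut the sample into $2b+1$ consecutive segments whose lengths differ by at most one. In each segment, apply (3) to the observations after the first $N$, with the following changes:

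- use only the $f_i$ with $m_i\le N$;
- replace $\alpha$ by $\alpha/(2b+1)$, and $\delta$ by $\delta'=\delta(1+1/\log n)$;
- in each block of $m_i$ days, replace $g_t$ by the mean $\hat g$ of the $N$ observations preceding the block, projected on $[\underline g,1-\underline g]$.

The feasible test $\check\Psi$ rejects if more than $b$ segments reject.

**Proposition 2.3.** *Suppose that Assumptions 1–3 hold, that $\rho=\rho_n\to0$, and that $\delta=\lambda\sqrt\rho$ with $\lambda>0$ fixed.*

*(i) If $n\delta^4\to\infty$, then $\check\Psi$ has asymptotic level $\alpha$, uniformly over $\widetilde H_0(\delta)$. If $\lambda<\lambda_k$ and $n\rho^{2k}\to\infty$, its power tends to one, uniformly in $g$.*

*(ii) Suppose that $\lambda>\lambda_k$ and $n\rho^{2k+2}\to0$, or that $\lambda>\lambda_\infty$. Then, for every $g$, any test of uniform asymptotic level $\alpha$ over $\widetilde H_0(\delta)$ has power at most $\alpha+o(1)$.*

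## 3 The thresholds for two kinds of dependence

### 3.1 The short-run case

Take $r=(\pm1,0,0,\dots)$. Then $(a_t)$ is a first-order Markov chain with autocorrelation $\pm\rho$, and it is stationary if the trend is constant.

**Theorem 3.1.** *For $r=(\pm1,0,0,\dots)$ we have $\lambda_1=\sqrt2$, $\lambda_\infty=2$ and, for every $k\ge1$,*
$$2\cos\frac{\pi}{2k+2}\le\lambda_k\le2\cos\frac{\pi}{2k+80}. \tag{6}$$

Hence $(\lambda_k)$ takes infinitely many values. If $\lambda=2\cos\theta$, with $0<\theta<\pi/2$, is not one of them, the exponent in (4) satisfies
$$\pi/\theta-80<2k<\pi/\theta .$$
It is therefore equivalent to $\pi/\sqrt{2-\lambda}$ as $\lambda\uparrow2$. Table 1 summarizes the regimes.

For $r_1=1$, the lower bound in (6) corresponds to the polynomial
$$\prod_{t=1}^{2k+1}\big(1+(-1)^ty_t\big)+\prod_{t=1}^{2k+1}\big(1-(-1)^ty_t\big),$$
which has degree $2k$. When $\varepsilon_t=\pm\delta$, the associated statistic estimates, up to a positive factor, how often the fluctuations alternate in sign over $2k+1$ days. True dependence is revealed when this estimated frequency is significantly negative.

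### 3.2 The persistent case

**Proposition 3.2.** *Suppose that Assumption 2 holds and that $r$ is non-negative, non-increasing and convex. Then*
$$\lambda_1^2=2r_1-r_2,\qquad \lambda_k^2\ge\frac1{6e}\sum_{h=1}^{2k}r_h,\qquad \frac{\|r\|}{6e}\le\lambda_\infty^2\le8\|r\| .$$

Take for example $r_h=\beta^{h-1}$ with $0<\beta<1$. Then $\lambda_1<\sqrt2$, while $\lambda_\infty$ has order $(1-\beta)^{-1/2}$. A slowly decaying autocorrelation plot is thus no harder to produce spuriously than a short one. Producing the whole law of a persistent sequence requires much larger fluctuations.

## 4 Conclusion

When the trade probability may fluctuate around its trend, the sample size needed to establish a weak linear dependence is governed by the moment problem (1). Its exponent increases by jumps as the allowed fluctuations grow, and autocorrelations are sufficient only in the first regime. The dependence left after smoothing can be assessed by reporting the values of $\delta$ at which it remains significant.

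The results concern small $\rho$ and a fixed summable profile. They do not give the order of the sample size at the thresholds themselves, and the constants in (3) are not tuned for moderate samples. For Markov chains, we do not know whether the lower bound in (6) is an equality when $k\ge2$.

## Proofs

Constants never depend on $n$, $\rho$ or $(g_t)$.

Let $\mathcal A$ be the algebra of complex polynomials in $u_1,\dots,u_n$ modulo the relations $u_t^2=0$. For $R>0$, it is a Banach algebra with norm $\|\sum c_Su_S\|=\sum|c_S|R^{|S|}$. For a bounded random vector $X$, we have in $\mathcal A$
$$E\prod_t(1+u_tX_t)=\sum_SE(X_S)u_S=\exp\Big(\sum_{S\ne\emptyset}\kappa_X(S)u_S\Big), \tag{7}$$
where $\kappa_X(S)$ is the joint cumulant of $(X_t)_{t\in S}$. Cumulants add over independent sums.

Put $\kappa^r(\{s,t\})=r_{|t-s|}$ for $s\ne t$, and $\kappa^r(S)=0$ for $|S|\ne2$. Then (1) says that $\kappa_Y=\kappa^r$ on sets of size at most $2k$. After multiplying $Y$ by an independent random sign, this also holds on sets of size $2k+1$.

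For a function $\kappa$ on the non-empty subsets of $[n]$, define
$$\|\kappa\|_R=\max_t\sum_{S\ni t}|\kappa(S)|R^{|S|}.$$

The fluctuations in Theorem 2.2(ii) will be the sum of two processes. The first is finitely dependent and nearly solves (1). The second is small and corrects the cumulants exactly. Their construction takes four lemmas. The first is a standard induction, in the manner of Dobrushin (1996); see also Scott and Sokal (2005).

**Lemma A.1.** *Let $Z_V$, $V\subset[n]$, belong to a commutative unital Banach algebra, with $Z_\emptyset=1$. Suppose that for all $t\in V$ there is a finite expansion*
$$Z_V=Z_{V\setminus t}+\sum_iw_iZ_{V\setminus D_i},\qquad t\in D_i,\qquad\sum_i\|w_i\|2^{|D_i|}\le1 .$$
*Then every $Z_V$ is invertible, and $\|Z_V/Z_{V\setminus t}-1\|\le1/2$.*

*Suppose moreover that the algebra is $\mathcal A$, and that each $Z_V$ has constant term 1 and involves only $(u_t)_{t\in V}$. Then the coefficients $\kappa$ of $\log Z_{[n]}$ satisfy $\|\kappa\|_R\le1$.*

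*Proof.* Use induction on $|V|$. Removing the points of $D_i\setminus t$ one at a time gives $\|Z_{V\setminus D_i}/Z_{V\setminus t}\|\le2^{|D_i|-1}$, and the first claim follows. For the second, $\log Z_{[n]}-\log Z_{[n]\setminus t}$ has norm at most $\log2$, and $\log Z_{[n]\setminus t}$ does not involve $u_t$. ∎

Let $Z_V^\kappa(y)$ be the sum of $\prod_j\kappa(S_j)y_{S_j}$ over all families $\{S_j\}$ of disjoint non-empty subsets of $V$, the empty family contributing 1. This is the multilinear polynomial representing $\exp(\sum_{S\subset V}\kappa(S)u_S)$, evaluated at $u=y$.

**Lemma A.2.** *(a) If $\max_t|y_t|\le v$ and $\|\kappa\|_{2v}\le1$, then no $Z^\kappa_V(y)$ vanishes, and $|Z^\kappa_V(y)/Z^\kappa_{V\setminus t}(y)-1|\le1/2$.*

*(b) If $\kappa$ is real and $\|\kappa\|_{2/\eta}\le1$, there is a random vector $W\in\{-\eta,\eta\}^n$ with $\kappa_W=\kappa$.*

*Proof.* For (a), apply Lemma A.1 in $\mathbb C$ to
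$$Z^\kappa_V=Z^\kappa_{V\setminus t}+\sum_{t\in S\subset V}\kappa(S)y_SZ^\kappa_{V\setminus S}.$$
For (b), part (a) shows that $2^{-n}Z^\kappa_{[n]}(\xi/\eta)>0$ for $\xi\in\{-1,1\}^n$. These numbers sum to one. If $\xi$ has this law and $W=\eta\xi$, then $E(W_S)$ is the coefficient of $y_S$ in $Z_{[n]}^\kappa(y)$. We conclude by (7). ∎

**Proof of Proposition 2.1.** Monotonicity is clear, and (1) gives $\lambda_1^2\ge\sup_h|r_h|>0$. Since $\|\kappa^r\|_{2/\eta}\le8\|r\|/\eta^2$, Lemma A.2(b) gives the upper bound. ∎

Let $\kappa_\rho$ denote the cumulants of $(x_t)$ under $P_\rho$, and put $\bar\kappa_\rho(S)=\rho^{-|S|/2}\kappa_\rho(S)$.

**Lemma A.3.** *For each fixed $R\ge1$, as $\rho\to0$ we have $\|\kappa_\rho\|_R=O(\rho)$ and $\|\bar\kappa_\rho-\kappa^r\|_R=O(\sqrt\rho)$.*

*Proof.* The density of $P_\rho$ with respect to $P_0$ is $\prod_t(1+\rho x_t\sum_{s<t}r_{t-s}x_s)$. For complex $\rho$, define
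$$Z_V=E_0\prod_{t\in V}(1+u_tx_t)\Big(1+\rho x_t\sum_{s\in V,\,s<t}r_{t-s}x_s\Big).$$
Its constant term is 1. The coefficients of $\log Z_{[n]}$ are polynomials in $\rho$ that extend $\kappa_\rho(S)$. Write them as $\sum_{j\ge1}\rho^j\kappa^{(j)}(S)$. Direct expansion gives $\kappa^{(1)}=\kappa^r$.

Expanding the second factors in $Z_V$ produces a sum over the graphs on $V$ in which each vertex has at most one earlier neighbour. These graphs are forests, since the latest vertex of a cycle has two earlier neighbours. By independence under $P_0$, the expectation factorizes over the trees, and an isolated vertex contributes 1.

Sorting by the tree that contains $t$ gives an expansion as in Lemma A.1, with $D_i$ the vertex set of that tree. In the norm with $R=1$, a tree with $j$ edges has weight at most
$$(1+B)^{j+1}(B^2|\rho|)^j\prod_{\{s,s'\}\text{ edge}}|r_{|s-s'|}| .$$
There are at most $4^j$ rooted plane trees with $j$ edges. Hence the last product sums to at most $(8\|r\|)^j$ over the trees containing $t$. Lemma A.1 therefore gives $\|\kappa_\rho\|_1\le1$ on a fixed disc $|\rho|\le\rho_1$. By Cauchy's formula, $\|\kappa^{(j)}\|_1\le\rho_1^{-j}$.

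Next, $\kappa^{(j)}(S)=0$ if $|S|>j+1$. To see this, replace each $\rho r_{t-s}$ by its own variable $v_{st}$. The coefficient of a monomial of degree $j$ in these variables is unchanged when the other variables are set to zero. Then $Z_{[n]}$ factorizes over the connected components of the graph of the monomial. So $u_S$ occurs in the logarithm only if $S$ lies in one component, and a component has at most $j+1$ vertices.

For small $\rho>0$ it follows that
$$\|\kappa_\rho\|_R\le\sum_{j\ge1}(\rho/\rho_1)^jR^{j+1}=O(\rho),\qquad\|\bar\kappa_\rho-\kappa^r\|_R\le\sum_{j\ge2}(\rho/\rho_1)^j(R/\sqrt\rho)^{j+1}=O(\sqrt\rho).\quad∎$$

**Lemma A.4.** *Let $k\ge1$, $\lambda'>\lambda_k(r)$ and $\tau>0$. There is a stationary sequence $(Y_t)_{t\in\mathbb Z}$, with $|Y_t|\le\lambda'$, such that*
$$\sum_{S\ni0,\ |S|\le2k+1}|\kappa_Y(S)-\kappa^r(S)|\le\tau. \tag{8}$$
*Moreover, for some $R>0$ and all $n$, its restriction to $[n]$ satisfies $\|\kappa_Y\|_R\le1$.*

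*Proof.* Adding independent solutions of (1) shows that $\lambda_k(r+r')\le\lambda_k(r)+\sqrt{8\|r'\|}$. We may therefore delete a small tail of $r$, keeping $\lambda'>\lambda_k$ and changing (8) arbitrarily little. So assume that $r_h=0$ for $h>q$.

Cut each bond $(t-1,t)$ independently with probability $\beta$. On each resulting interval, place an independent solution of (1), bounded by $\lambda'$ and multiplied by a random sign. The resulting stationary sequence $Y'$ satisfies, for $|S|\le2k+1$,
$$E(Y'_S)=\sum_\pi(1-\beta)^{c(\pi)}\prod_{\{s,t\}\in\pi}r_{|t-s|}.$$
Here $c(\pi)$ is the number of bonds straddled by at least one pair of $\pi$. These moments factorize across any gap larger than $q$, so $\kappa_{Y'}(S)=0$ if $S$ has such a gap. Only finitely many sets remain in (8), and for each of them $\kappa_{Y'}(S)\to\kappa^r(S)$ as $\beta\to0$. Fix $\beta>0$ such that $Y'$ satisfies (8) with $\tau/2$.

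Let $Y$ equal $Y'$ on the intervals of length at most $\ell$, and zero on the others. Attach to each site the cut indicator on its left and one solution of each length, independently over sites. An interval uses the solution attached to its first site. Then $Y_t$ depends only on the variables attached to $[t-\ell,t+\ell]$, so $Y$ is $2\ell$-dependent.

We have $P(Y_t\ne Y'_t)\le(\ell+1)(1-\beta)^\ell$. Each cumulant of order at most $2k+1$ therefore changes by $O(\ell(1-\beta)^\ell)$. For $2\ell\ge q$, only $O(\ell^{2k})$ sets in (8) are affected. Thus (8) holds for a large $\ell$, which we fix.

Finally, let $Z_V=\sum_{S\subset V}E(Y_S)u_S$. Call a set a cluster if its successive gaps are at most $2\ell$. Sorting the sets that contain $t$ by their maximal cluster $S\ni t$ gives
$$Z_V=Z_{V\setminus t}+\sum_{S}E(Y_S)u_SZ_{V\setminus D(S)},$$
where $D(S)$ is the set of sites within distance $2\ell$ of $S$. At most $j(2\ell)^{j-1}$ clusters of size $j$ contain $t$. Each has $|D(S)|\le(4\ell+1)j$ and weight of norm at most $(\lambda'R)^j$. Hence Lemma A.1 applies for small $R$. ∎

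**Proof of Theorem 2.2.** We use the Azuma–Hoeffding inequality in the following form. If $V_1,\dots,V_J$ are adapted and lie in $[-v,v]$, their average exceeds the average of their conditional means by $z$ or more with probability at most $\exp(-Jz^2/(2v^2))$. The same bound holds for the lower tail.

*Level.* By (2), the event (3) has null probability at most $\alpha2^{-i}$. Summing over $i$ gives the level.

*Part (i).* As $\lambda<\lambda_k$, there is an $m$ for which the vector $(\lambda^{-|S|}M_r(S))_{S\subset[m],\,|S|\le2k}$ lies outside the convex hull of the vectors $(y_S)$, $y\in[-1,1]^m$. This hull is compact. Strict separation gives a polynomial $f=\sum c_Sy_S$ of degree at most $2k$, positive on the cube, such that
$$\sum_Sc_S\lambda^{-|S|}M_r(S)=-3\gamma<0 .$$
After a small perturbation and a rescaling, $f$ is one of the $f_i$.

For $S\subset\{T+1,\dots,T+m\}$ we have
$$E_\rho(x_S\mid\mathcal F_T)=E_0\Big(x_S\prod_{t=T+1}^{T+m}\big(1+\rho x_t\sum_{s<t}r_{t-s}x_s\big)\ \Big|\ \mathcal F_T\Big).$$
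This is a polynomial in $\rho$ with uniformly bounded coefficients. A term of order $\rho^j$ in the product contains $2j$ factors $x$, and it contributes only if every index of $S$ occurs among them. There is no such term if $2j<|S|$. If $2j=|S|$, these terms correspond exactly to the partitions of $S$ into pairs. Hence, uniformly in $T$ and in the past,
$$\delta^{-|S|}E_\rho(x_S\mid\mathcal F_T)=\lambda^{-|S|}M_r(S)+O(\sqrt\rho). \tag{9}$$

For small $\rho$, each summand of $T_i$ thus has conditional mean at most $-2\gamma$. When $n\rho^{2k}\ge C$, the right side of (3) is at least $-\gamma$. The probability of not rejecting is then at most $\exp(-J_i\gamma^2(\delta/B)^{4k}/2)$, which proves (i).

*Part (ii).* For $k=0$, take $Q=P_0$. Bounding each conditional Kullback–Leibler divergence by the chi-square divergence gives $\mathrm{KL}(P_\rho,P_0)\le n(B\|r\|\rho)^2$. Pinsker's inequality concludes.

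Let $k\ge1$. Choose $\lambda'>\lambda_k$ and $\eta\in(0,1]$ with $\lambda'+\eta\le\lambda$. Take $Y$ and $R$ from Lemma A.4 with $\tau=\frac12(\eta/2)^{2k+1}$, and put
$$w(S)=\bar\kappa_\rho(S)-\kappa_Y(S)\mathbf 1_{\{|S|\le2k+1\}} .$$
By Lemma A.3 and (8), $\|w\|_{2/\eta}\le\frac12+O(\sqrt\rho)\le1$ for small $\rho$. Lemma A.2(b) provides $W$, independent of $Y$, with $|W_t|\le\eta$ and $\kappa_W=w$. Set
$$\varepsilon_t=\sqrt\rho\,(Y_t+W_t),$$
so that $|\varepsilon_t|\le\delta$, and let $Q$ be the corresponding mixture.

Since $E_Q(x_S)=E(\varepsilon_S)$, the cumulants of $(x_t)$ under $Q$ are $\kappa_\rho+\Delta$, where
$$\Delta(S)=\rho^{|S|/2}\kappa_Y(S)\mathbf 1_{\{|S|\ge2k+2\}} .$$
As the data are binary, this proves the claim on the joint laws. Moreover, for small $\rho$,
$$\|\kappa_\rho\|_{2B}\le\tfrac12,\qquad\|\Delta\|_{2B}\le D:=(2B/R)^{2k+2}\rho^{k+1}<\tfrac12 .$$

The $x_S$ form an orthonormal basis of $L^2(P_0)$. So, under a law with cumulants $\kappa$, the density of $(a_1,\dots,a_t)$ with respect to $P_0$ is $\sum_{S\subset[t]}E(x_S)x_S=Z_{[t]}^\kappa(x)$. Define
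$$p_t(\zeta)=Z_{[t]}^{\kappa_\rho+\zeta\Delta}(x)\big/Z_{[t-1]}^{\kappa_\rho+\zeta\Delta}(x).$$
Then $p_t(0)$ and $p_t(1)$ are the conditional densities of $a_t$ under $P_\rho$ and $Q$.

By Lemma A.2(a), $p_t$ is analytic and satisfies $|p_t-1|\le1/2$ on the disc $|\zeta|\le1/(2D)$. The Schwarz lemma gives $|p_t(1)-p_t(0)|\le2D$. Since $p_t(1)\ge1/2$, each conditional chi-square divergence is at most $8D^2$. The chain rule yields $\mathrm{KL}(P_\rho,Q)\le8nD^2$, and Pinsker's inequality gives $\|P_\rho-Q\|_{TV}\le2\sqrt n\,D$.

*Part (iii).* Choose $\lambda'>\lambda_\infty$ and $\eta\in(0,1]$ with $\lambda'+\eta\le\lambda$. Using (1) with $2k\ge n$, take $Y\in[-\lambda',\lambda']^n$ with $\kappa_Y=\kappa^r$ at all orders. For $\rho\le\rho_0$, Lemmas A.3 and A.2(b) give an independent $W$, bounded by $\eta$, with $\kappa_W=\bar\kappa_\rho-\kappa^r$. The mixture defined by $\varepsilon=\sqrt\rho\,(Y+W)$ has cumulants $\kappa_\rho$, and so equals $P_\rho$. ∎

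**Proof of Proposition 2.3.** *Part (i).* At least $b+1$ segments contain no break. Rejection requires that one of them rejects, and it occurs if all of them do. It is therefore enough to study one such segment.

For $t$ in a block, the error $\hat g-g_t$ before projection has three parts:

- The trend contributes at most $2\Lambda N/n$.
- The martingale part is at most $n^{-1/3}\log n$ for all windows simultaneously, with probability tending to one, by the Azuma–Hoeffding inequality.
- The remaining part is at most $2\delta n^{-1/15}$ under the null, by (5), and is $O(\rho)$ under $P_\rho$.

For large $n$ we have $\delta\ge n^{-1/4}$. Thus, with probability tending to one, all errors are at most $\delta n^{-1/20}$ under the null, and are uniformly $o(\delta)$ under $P_\rho$. Call this event $\Omega$, and let $\hat x_t$ be $x_t$ computed with $\hat g$.

Under the null and given the past, the $\hat x_t$ of a block are independent. On $\Omega$, their conditional means are at most $\delta(1+O(n^{-1/20}))\le\delta'$ in absolute value. All summands of all $T_i$ then have non-negative conditional means. So the segment rejects with probability at most $\alpha/(2b+1)+o(1)$.

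Under $P_\rho$ and on $\Omega$, we have $\hat x_t/\delta'=(1+o(1))x_t/\delta+o(1)$, where the $o(1)$ terms are known at the start of the block. By (9), the summands of the statistic used for Theorem 2.2(i) still have conditional means at most $-2\gamma$. The segment therefore rejects with probability tending to one.

*Part (ii).* In the proof of Theorem 2.2(ii) and (iii), either $\varepsilon=0$, or $\varepsilon$ is centered, bounded by $\delta$, and has covariances $\kappa_\rho(\{s,t\})$. Lemma A.3 gives $E(\sum_{t\in I}\sigma_t\varepsilon_t)^2\le C\delta^2|I|$ for every interval $I$. Decomposing $[j]$ into dyadic intervals, at most one of each length, we obtain
$$E\max_{j\le n}\Big(\sum_{t\le j}\sigma_t\varepsilon_t\Big)^2\le C\delta^2n(1+\log_2n)^2 .$$
Hence (5) holds with probability tending to one. Conditioning on it changes $Q$ by $o(1)$ in total variation, and the result follows from Theorem 2.2. ∎

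**Proof of Theorem 3.1.** Replacing $Y_t$ by $(-1)^tY_t$ changes the sign of $r_1$, so both signs give the same thresholds. The value $\lambda_1=\sqrt2$ is a case of Proposition 3.2, whose proof below does not use this theorem. The value $\lambda_\infty=2$ follows from (6). We prove (6) for $r_1=-1$.

Write $\lambda=2\cos\theta$ and $s_j=\sin(j\theta)/\sin\theta$, so that $s_{j+1}=\lambda s_j-s_{j-1}$. The polynomials
$$F_m^0(y)=\sum_{S\subset[m]}\lambda^{m-|S|}M_r(S)y_S$$
satisfy $F^0_m=\lambda F^0_{m-1}-y_{m-1}y_mF^0_{m-2}$, with $F_0^0=1$ and $F_{-1}^0=0$.

*Lower bound.* This is the positivity condition of Shearer (1985) for a path. If $Y$ is a solution of (1) bounded by $\lambda$ and multiplied by a random sign, then
$$0\le E\prod_{t=1}^{2k+1}(\lambda+Y_t)=F_{2k+1}^0(1,\dots,1)=s_{2k+2}.$$
This fails when $\theta$ is slightly larger than $\pi/(2k+2)$, which gives the lower bound.

*Upper bound.* The polynomial $F^0_m$ can be negative on sequences with long runs of equal signs. We correct it by terms that leave the low-order moments unchanged. Set
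$$p=2k+2,\qquad L=39,\qquad J=p+L,\qquad H=p+2L,\qquad\theta=\pi/H .$$
For $y\in\{-1,1\}^{\mathbb N}$, define $F_{-1}=0$, $F_0=1$ and
$$F_t=\lambda F_{t-1}-y_{t-1}y_tF_{t-2}+\phi_{t-p}\,y_{t-p+1}\cdots y_t. \tag{10}$$
Here $\phi_t$ is a function of $y_1,\dots,y_t$ to be chosen, and $\phi_t=0$ for $t\le0$.

Solving the linear recursion shows that $F_m-F_m^0$ is a sum of terms
$$\phi_{t-p}(y_1,\dots,y_{t-p})\ y_{t-p+1}\cdots y_t\ F^0_{m-t}(y_{t+1},\dots,y_m).$$
Under the uniform law on $\{-1,1\}^m$, each term is orthogonal to $y_S$ when $|S|<p$, because one of its $p$ middle variables is absent from $S$. If $F_m\ge0$, then $(2\lambda)^{-m}F_m$ is therefore a probability law, and under it $Y=\lambda y$ satisfies (1). As $H=2k+80$, it remains to choose $\phi$ so that every $F_m$ is positive.

For indices in $[0,H]$, the sequence $s_j$ is non-negative and concave, and
$$s_{H-j}=s_j,\qquad|s_{j+1}-s_j|\le1,\qquad s_{i+j}\le s_i+s_j,\qquad(2-\lambda)\sum_{j=0}^Hs_j=2. \tag{11}$$
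The last identity follows by summing the recursion. Also $s_2>1.9$, and
$$K:=s_{L-1}=s_{J+1}\ge2(L-1)/\pi>24 .$$

*Choice of $\phi$.* Consider a run of equal signs starting at $T+1$, so that $T=0$ or $y_{T+1}\ne y_T$. On the first $L$ sites of the run, put $\phi=0$. For $0\le j\le J$, let $G_j$ be the value that $F_{T+j}$ takes if the run lasts at least $j$ steps. By (10),
$$G_j=s_{j+1}F_T+s_jF_{T-1}+\sum_{i=1}^{\min(j,p)}\pm\,s_{j+1-i}\,\phi_{T-p+i}, \tag{12}$$
with signs that do not depend on $j$. The $G_j$ are functions of $y_1,\dots,y_{T+1}$. On the later sites of the run, if there are any, put
$$\phi_{T+j}=(2-\lambda)G_J+(G_{J-1}-G_J)\mathbf 1_{\{j=L+1\}},\qquad j>L. \tag{13}$$
Since $p$ is even, a product of $p$ equal signs is 1. So (10) gives $F_{T+j}=G_{\min(j,J)}$ throughout the run.

*Positivity.* Define
$$\Phi_t=\sum_{a=0}^{p-1}s_{L+1+a}|\phi_{t-a}|,$$
in which all weights are at least $K$. We show by induction that, whenever a run starts at $T+1$,
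$$F_T>0,\qquad F_{T-1}\ge0,\qquad\Phi_T\le KF_T/4. \tag{14}$$
This is true for $T=0$. Assume it for some $T$.

For $i\le j\le J$, the ratio $s_{j+1-i}/s_{j+1}=\cos(i\theta)-\sin(i\theta)\cot((j+1)\theta)$ increases with $j$. It is thus at most $s_{L+1+p-i}/K$. The sum in (12) is then at most $s_{j+1}\Phi_T/K$ in absolute value, and
$$\tfrac34s_{j+1}F_T+s_jF_{T-1}\le G_j\le\tfrac54s_{j+1}F_T+s_jF_{T-1}. \tag{15}$$
In particular, $F$ is positive throughout the run.

Put $A=F_T+F_{T-1}$. From (11), (12), (15) and $\sum_{a<p}|\phi_{T-a}|\le F_T/4$, we get
$$|G_J-G_{J-1}|\le\tfrac54A,\qquad G_J\le\tfrac54s_LA. \tag{16}$$

Suppose that the run ends at $T+j$, and let $\ell=\min(j,J)$. The $\phi_t$ with $t\le T$ enter $\Phi_{T+j}$ only if $j<p$. Their weights then increase by at most $s_j=s_\ell$. So they contribute at most $(K+s_\ell)F_T/4$.

If $j\le L$, there is no other contribution. As $s_{\ell+1}>1.9$ and $K>24$,
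$$K+s_\ell\le K+1+s_{\ell+1}\le\tfrac34Ks_{\ell+1}.$$
By (15), $\Phi_{T+j}\le KF_{T+j}/4$.

If $j>L$, then $s_\ell\ge s_L$ and $s_{\ell+1}\ge K$. By (11) and (16), the first terms in (13) contribute at most $2G_J\le\frac52s_\ell A$ in total. The second term enters only if $j\le J$, with weight $s_\ell$, and contributes at most $\frac54s_\ell A$. Hence
$$4\Phi_{T+j}\le(K+16s_\ell)F_T+16s_\ell F_{T-1}.$$
Now $16\le K$, and
$$K+16s_\ell\le K+16+16s_{\ell+1}\le18s_{\ell+1}\le\tfrac34Ks_{\ell+1}.$$
So (15) again gives $\Phi_{T+j}\le KF_{T+j}/4$. This proves (14) for the next run, and completes the proof. ∎

**Proof of Proposition 3.2.** The inequality $\lambda^2-Y_1Y_2-Y_2Y_3+Y_1Y_3\ge0$ holds on $[-\lambda,\lambda]^3$, and it gives $\lambda_1^2\ge2r_1-r_2$.

For the converse we use Pólya's representation of a convex sequence as a mixture of triangles. Put $r_0=2r_1-r_2$, and $w_\ell=\ell(r_{\ell-1}-2r_\ell+r_{\ell+1})\ge0$ for $\ell\ge1$. Summing twice gives
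$$r_h=\sum_\ell w_\ell(1-h/\ell)_+,\qquad h\ge0.$$
Draw $\ell$ with probability $w_\ell/r_0$. Cut the integers into blocks of length $\ell$ with a uniform shift, and give the blocks independent symmetric values $\pm\sqrt{r_0}$. This sequence satisfies (1) with $k=1$, so $\lambda_1^2=r_0$.

Next, (1) implies $\lambda_k^{2k}\ge M_r([2k])$. Put $c_l=r_{2l+1}$ for $0\le l<k$, and $c_l=0$ for $l\ge k$. Keeping only the partitions that pair odd with even indices, and using monotonicity, gives
$$M_r([2k])\ge\operatorname{per}\,(c_{|i-j|})_{1\le i,j\le k}.$$
The symmetric matrix $\Pi_{ij}=c_{|i-j|}+c_{i+j-1}+c_{2k+1-i-j}$ satisfies $\Pi_{ij}\le3c_{|i-j|}$. All its row sums equal
$$\Sigma=c_0+2\sum_{l\ge1}c_l\ge\frac12\sum_{h=1}^{2k}r_h .$$
By Egorychev (1981) and Falikman (1981), a doubly stochastic matrix of order $k$ has permanent at least $k!/k^k\ge e^{-k}$. Therefore $M_r([2k])\ge(\Sigma/(3e))^k$, which is the bound on $\lambda_k$. Letting $k\to\infty$ and using Proposition 2.1 gives the bounds on $\lambda_\infty$. ∎

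## Tables

**Table 1.** Order of the required sample size as $\rho\to0$, for a first-order Markov chain with autocorrelation $\pm\rho$ and fluctuations bounded by $\delta=\lambda\sqrt\rho$.

| Range of $\lambda$ | Required sample size |
|---|---|
| $0<\lambda<\sqrt2$ | $\rho^{-2}$ |
| $\sqrt2<\lambda<\sqrt3$ | $\rho^{-4}$ |
| $\lambda=2\cos\theta\in(0,2)$, not a threshold | $\rho^{-2k}$, for an integer $k\ge1$ with $\pi/\theta-80<2k<\pi/\theta$ |
| $\lambda>2$ | no sample size suffices |
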